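# Optimal Regularizers Must Memorize the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Asilis, Devic, Dughmi, Sharan and Teng showed that structural risk minimization attains optimal rates in realizable multiclass learning once the regularizer may consult the test point and the unlabeled training inputs. We determine how far those inputs can be summarized. For classes of DS dimension at most $d\ge2$ on $N$ points, the best worst-case error of a regularizer retaining $b$ bits of information about the $n$ training inputs is
$$\Theta\big(\min\{1,\ d\log N/b\}\big),$$
for all $b\le n\log N$ and $n\le N^{1/50}$. Optimal learning therefore requires a constant fraction of all the bits in the unlabeled sample. The lower bound covers randomized regularizers, Bayesian priors, and summaries tailored to the test point. It persists when polynomially many additional unlabeled points are supplied for free.

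We also give a single learnable class on which every finite-valued summary, even of the labeled sample, leaves worst-case error $1$. Finally, we exhibit classes on which $\Omega(1/\epsilon)$ training inputs can be extracted exactly from any regularizer with error $\epsilon$, given the marginal distribution.

## 1 Introduction

A regularizer expresses a preference among hypotheses, which structural risk minimization (SRM) then weighs against fit to the data. Classically, this preference is fixed before any data arrives. In multiclass learning that is not enough, because some learnable classes have no proper learner (Daniely and Shalev-Shwartz, 2014).

Asilis et al. (2024) recovered the universality of SRM by giving the regularizer two more inputs: the test point and the unlabeled part of the training set. Their *local unsupervised regularizers* attain the optimal transductive error within a factor of 2 over countable label sets. They also obtain a Bayesian learner whose prior is computed from the same inputs, and they interpret both constructions as unsupervised pre-training.

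They call this template minimal because neither input can be removed. However, there is a great deal of room between seeing all the training inputs and seeing none. They ask for the weakest statistic of the sample that helps a regularizer, and conjecture that the sample size does not suffice. The pre-training interpretation suggests that a coarse description of the data distribution might be enough, or that a separate unlabeled dataset could be used instead. We therefore ask:

> *How much must a regularizer know about the particular inputs on which it is trained?*

**Contributions.** Our main result, Theorem 4.2, is a tight trade-off between error and the information a regularizer retains. In the worst case, and up to constants, the best use of $b$ bits is to store $b/\log N$ training inputs verbatim. Additional unlabeled data does not change this. Hence both learners of Asilis et al. are optimal, up to constants, in the amount of information they use.

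Two further results complete the picture. Theorem 4.1 shows that on an infinite domain no finite amount of information suffices, even for weak learning. Theorem 4.4 gives a decoder that recovers training inputs from the penalties assigned at a single test point.

This memorization is a cost of the SRM template. Our hard classes can be learned with error $d/(n+1)$ by a rule that reads only the training *labels*.

**Techniques.** We construct a class in which each hypothesis takes many labels, and any two of them identify it. In every ranking of this class, some initial segment already fits almost all constantly labeled samples. A member of that segment fits samples of many different labels, but predicts only one label at the test point. So every ranking succeeds with polynomially small probability, and repairing this costs $\Omega(\log N)$ bits.

We then hide the relevant training points in a small region that only the labels reveal. The regularizer must pay the cost for every region that might be the relevant one.

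### 1.1 Related Work

The closest lower bounds concern regularizers that do not see the sample at all. Asilis et al. (2024) ruled out additive local regularizers that are independent of the sample size. For regularizers that rank the consistent hypotheses, Jafar, Asilis and Dughmi (2025) proved failure in the transductive model. Hou (2026) proved failure in the PAC model, with expected error at least $1/(48e)$, and notes that his theorem does not address dependence on the unlabeled sample. These results lie at the endpoint $b=0$ of our trade-off. In the other direction, Asilis et al. (2025) study regularization when the marginal distribution is known exactly.

Mutual information has been used to measure what a learner's *output* retains by Bassily et al. (2018) and Brown et al. (2021). Attias et al. (2024) derive tracing attacks in convex optimization. We apply these viewpoints to the regularizer.

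Several ingredients of our proofs are borrowed. Hypotheses identified by two labels appear in Jafar et al. and in Hou. Labels that name their own region come from the first Cantor class (Daniely et al., 2015). The covering property in Appendix A.1 is that of a disperser, and our proof adapts the usual random construction (see Radhakrishnan and Ta-Shma, 2000). The averaging over regions is a direct-sum argument in the style of Chakrabarti et al. (2001).

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms, mutual information $I$ and relative entropy $\mathrm{KL}$ are in base 2. If an event $E$ has $P'(E)\le q<1$, then data processing gives the standard bound
$$P(E)\le\frac{\mathrm{KL}(P\,\|\,P')+1}{\log(1/q)}.\tag{1}$$

### 2.2 Learning Theory

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. We use the 0-1 loss. A distribution $D$ on $\mathcal X\times\mathcal Y$ is **realizable** if some $h\in\mathcal H$ has zero error on it. For a sample $S=(x_i,y_i)_{i\in[n]}$, let $S_{\mathcal X}=(x_i)_{i\in[n]}$, and let $L_S(h)$ be the fraction of $S$ that $h$ misclassifies.

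The **DS dimension** of $\mathcal H$ is the largest $q$ for which its restriction to some $q$ points contains a **pseudo-cube**. This is a finite nonempty set in which every vector has, for each coordinate $i$, a neighbor differing from it exactly at $i$. Finite DS dimension characterizes learnability (Brukhim et al., 2022).

Pabbaraju (2026, Corollary 1) proved that a class of DS dimension at most $d$, with $d\ge1$, has a learner with sample complexity $O((d+\log(1/\delta))/\epsilon)$ for all $\epsilon,\delta$. Its expected error on $n$ examples is therefore $O(d/n)$. We use this only for our upper bound.

The **transductive error** of a learner on $n+1$ labeled points is the expected fraction it misclassifies when trained on the other $n$. Its maximum over realizable samples bounds the expected error on $n$ i.i.d. examples (Haussler et al., 1994).

### 2.3 Regularizers and Their Memory

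**Definition 2.1.** Fix $n\ge1$ and $m\ge0$. A **regularizer** is a function $\psi(h,S_{\mathcal X},U,x,\omega)\ge0$, where $U\in\mathcal X^m$ is an auxiliary unlabeled sample, $x$ is the test point, and $\omega$ is an independent random seed. Its **penalty table** is
$$\Psi=\psi(\,\cdot\,,S_{\mathcal X},U,x,\omega):\mathcal H\to\mathbb R_{\ge0}.$$
The induced learner predicts $\hat h(x)$, where $\hat h$ minimizes $L_S+\Psi$ and ties are broken by a fixed enumeration of $\mathcal H$. The **error** of $\psi$ is the supremum over realizable $D$ of $\Pr[\hat h(x)\ne y]$, where $S$, $U$ and $(x,y)$ are drawn independently from $D$ or its marginal. An unattained minimum counts as a mistake.

With $m=0$ and no seed, these are the local unsupervised regularizers of Asilis et al. They demand success under every tie-breaking rule, so a lower bound for a fixed enumeration applies to their definition.

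**Definition 2.2.** The **memory** of $\psi$ is
$$\sup_Q\ I(\Psi;S_{\mathcal X}\mid x),$$
where $x$ and the entries of $S_{\mathcal X}$ and $U$ are i.i.d. from the marginal $Q$.

Information about $Q$, $U$ or $x$ is not charged.

**Remark 2.3.** These definitions include three cases of interest.

1. *Summary statistics.* Suppose $\psi$ accesses $S_{\mathcal X}$ only through a statistic $\sigma(S_{\mathcal X},U,x,\omega)$ with at most $2^b$ values. Then $I(\Psi;S_{\mathcal X}\mid x)\le I(\sigma;S_{\mathcal X}\mid U,x,\omega)\le b$.
2. *Hard constraints.* To minimize a penalty among the consistent hypotheses, compose it with the increasing map $t\mapsto t/(2n(1+t))$.
3. *Bayesian learners.* Let $\mathcal H$ be finite and let $\rho$ be a prior computed from $(S_{\mathcal X},U,x)$. Draw independent standard exponentials $\xi_h$. The consistent hypothesis minimizing $\xi_h/\rho(h)$ is a sample from the posterior. By data processing, our memory lower bounds apply to $\rho$ as well.

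## 3 A Class That Defeats Every Ranking

An SRM learner never selects a hypothesis if a better-ranked one fits the data at least as well. This motivates the following definition.

**Definition 3.1.** Let $\mathcal G$ be a finite class of functions on a set $Z$, totally ordered by $\prec$. Let $u$ be a label and $B$ a tuple of points of $Z$. The **agreement** of $g\in\mathcal G$ is the number of entries $z$ of $B$ with $g(z)=u$. We call $g$ a **record** if its agreement exceeds that of each of its predecessors. For $z_0\in Z$, the pair $(u,B)$ is **served** by $(\prec,z_0)$ if some record $g$ has $g(z_0)=u$.

**Lemma 3.2.** *For every sufficiently large integer $a$, there are a set $Z$ of $a^9$ points, a finite class $\mathcal G_a$ of functions on $Z$, and a finite nonempty set $V_0$ of labels with the following properties.*

1. *For any two distinct labels, at most one member of $\mathcal G_a$ takes both.*
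2. *For every $u\in V_0$ and $A\subseteq Z$ with $|A|\le a$, some member of $\mathcal G_a$ equals $u$ throughout $A$.*
3. *For every order $\prec$, every $z_0\in Z$ and every $0\le j\le a$, a uniformly random $(u,B)\in V_0\times Z^j$ is served with probability at most $7(j+1)/a$.*

*Proof sketch.* Each hypothesis places $a^3$ random labels on disjoint random sets of size $a$. With high probability, every sufficiently large subfamily fits almost all pairs $(u,B)$. Apply this to an initial segment of $\prec$, and note that each of its members takes at most one of its $a^3$ labels at $z_0$. The full proof is in Appendix A.1. ∎

The conclusion survives when the order is chosen using other data from the same distribution.

**Lemma 3.3.** *Let $a$ be sufficiently large. Choose an $a$-subset $A\subseteq Z$ and a label $u\in V_0$ uniformly and independently. Draw a point $z_0$ and tuples $W$ and $B$ of fixed lengths i.i.d. uniformly from $A$, with at most $4a^{1/4}$ points in total. Suppose $\prec$ depends only on $(z_0,W)$ and independent randomness. Then $(u,B)$ is served by $(\prec,z_0)$ with probability at most $a^{-1/3}$.*

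*Proof.* Two of the points coincide with probability at most $8a^{-1/2}$. Conditioned on no coincidence, the points form a uniformly random tuple of distinct elements of $Z$.

The same law arises by drawing the points i.i.d. uniformly from $Z$ and conditioning on distinctness, an event of probability at least $1/2$. Before that conditioning, $(u,B)$ is independent of $(\prec,z_0)$, so Lemma 3.2(3) applies. The total probability is at most $8a^{-1/2}+56a^{-3/4}\le a^{-1/3}$. ∎

Next we place several copies of the class on regions that are named by the labels.

**Definition 3.4.** For a class $\mathcal G$ on $Z$ and integers $a,s\ge1$, the class $\mathcal H(\mathcal G,a,s)$ has domain $[a]\times Z$. We call the first coordinate the **cell**. A hypothesis is specified by disjoint, possibly empty **regions** $R_1,\dots,R_s\subseteq[a]$ and by $g_1,\dots,g_s\in\mathcal G$:
$$h(c,z)=\begin{cases}(R_t,\,g_t(z))&\text{if }c\in R_t,\\ *&\text{if $c$ lies in no region.}\end{cases}$$
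We call $R$ the **tag** of the label $(R,u)$.

**Lemma 3.5.** *If $\mathcal G$ has property 1 of Lemma 3.2, then $\mathcal H(\mathcal G,a,s)$ has DS dimension at most $2s$. It also has a learner that ignores the training inputs and has transductive error at most $2s/(n+1)$.*

*Proof.* Given a set $Y$ of labels taken by one hypothesis, define a predictor $f_Y$ at $(c,z)$ as follows. If no tag in $Y$ contains $c$, predict $*$. Otherwise a unique tag $R$ contains $c$. If $Y$ has just one label with tag $R$, predict that label. If it has more, they determine a function $g\in\mathcal G$, and we predict $(R,g(z))$.

The learner outputs $f_Y$, where $Y$ is the set of training labels. It never errs on a point labeled $*$. It errs on a held-out point with tag $R$ only if that point's label occurs nowhere else and the other points show at most one label with tag $R$. At most two points per region meet this condition, which gives the error bound.

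Now consider a pseudo-cube on more than $2s$ points. Give each vector the weight
$$\sum_R\min\{2,\ \text{number of its distinct labels with tag }R\}\le2s.$$
Choose a vector $f$ of maximum weight, and mark at most $2s$ coordinates whose labels already attain that weight. Let $Y$ be the set of marked labels, and let $f'$ be a neighbor of $f$ at an unmarked coordinate. By maximality, $Y$ also attains the weight of $f'$. Hence $f_Y$ reproduces both $f$ and $f'$, a contradiction. ∎

## 4 The Memory of Structural Risk Minimization

### 4.1 Impossibility of Finite Summaries

**Theorem 4.1.** *There is a countable class of DS dimension at most 2, on a countable domain, for which the following hold for all $n$ and $m$.*

1. *Every regularizer with finite memory has error $1$.*
2. *The error is also $1$ if the regularizer receives, in place of $S_{\mathcal X}$, any statistic $\sigma(S,U,x,\omega)$ of the labeled sample that takes finitely many values.*

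*Proof.* Take the union of the classes $\mathcal G_a$, with disjoint domains and disjoint label sets. Extend each hypothesis outside its own domain by a new label used by no other hypothesis. Property 1 is preserved, so Lemma 3.5 with one cell and $s=1$ bounds the dimension.

Fix a large $a$ with $n,m\le a^{1/4}$. Choose $(A,u)$ as in Lemma 3.3, and let $D$ be uniform on $A$ with constant label $u$. This distribution is realizable by property 2. Order $\mathcal G_a$ by $\Psi$, breaking ties by the enumeration. If $\hat h(x)=u$, then $\hat h$ lies in $\mathcal G_a$ and is a record. Thus a correct prediction implies that $(u,S_{\mathcal X})$ is served.

For part 2, suppose $\sigma$ takes $J$ values. Each fixed value gives an order depending only on $(U,x,\omega)$. By Lemma 3.3 and a union bound, the prediction is correct with probability at most $Ja^{-1/3}$.

For part 1, suppose the memory is $b$, and let $B'$ consist of $n$ new draws from $A$. By Lemma 3.3 with $W=(S_{\mathcal X},U)$, the pair $(u,B')$ is served with probability at most $a^{-1/3}$. The relative entropy of the law of $(A,u,x,\Psi,S_{\mathcal X})$ with respect to that of $(A,u,x,\Psi,B')$ is $I(\Psi;S_{\mathcal X}\mid A,x)\le b$. By (1), the prediction is correct with probability at most $3(b+1)/\log a$.

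Both bounds tend to zero as $a\to\infty$. ∎

When $\sigma$ is constant for each $n$, part 2 is the failure of local size-based regularizers conjectured by Asilis et al. Hou's argument already yields a constant lower bound for the hard-constraint form of that special case.

### 4.2 The Trade-off Between Memory and Error

On a domain of $N$ points, the whole unlabeled sample occupies $n\log N$ bits. We now determine what can be achieved with fewer.

**Theorem 4.2.** *Let $d\ge2$, and let $N$ exceed a universal constant.*

1. *For every class of DS dimension at most $d$ on $N$ points, and all $0<b\le n\log N$, some regularizer with $m=0$ and memory at most $b$ has error $O(d\log N/b)$.*
2. *There is a finite class of DS dimension at most $d$ on $N$ points such that, for all $n,m\le N^{1/50}$ and $b>0$, every regularizer with memory at most $b$ has error at least*
$$\frac1{3200}\min\Big\{1,\ \frac{d\log N}{b}\Big\}.$$

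*Proof of part 1.* Let $n'=\lfloor b/\log N\rfloor$. The claim is trivial if $n'=0$. Otherwise, let $\mathcal A$ be a learner with expected error $O(d/n')$ on $n'$ examples. Set $\Psi(h)=0$ if
$$h(x)=\mathcal A\big((x_i,h(x_i))_{i\le n'}\big)(x),$$
and $\Psi(h)=1$ otherwise. This regularizer reads only $n'$ training inputs, so its memory is at most $b$.

Suppose $\mathcal A$, trained on the first $n'$ examples, is correct at $x$. Then the target hypothesis has objective value zero, and so does every minimizer. Each minimizer is therefore consistent with $S$ and agrees with $\mathcal A$'s prediction at $x$. The error is thus at most that of $\mathcal A$, under any tie-breaking. ∎

*Proof sketch of part 2.* Use $\mathcal H(\mathcal G_a,a,s)$ with $a=\lfloor N^{1/10}\rfloor$ and $s=\lfloor d/2\rfloor$. Color the cells at random with $k=s+O(b/\log a)$ colors, and let $s$ of the color classes be the target's regions. The unlabeled data is independent of the coloring. The penalty table therefore holds only a small multiple of $\log a$ bits about the training points in the test point's region. By Lemma 3.3 and (1), the learner errs on most of the regions' total mass, which is $s/k$ in expectation. The full proof is in Appendix A.2. ∎

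**Corollary 4.3.** *On the class of Theorem 4.2(2), suppose a regularizer with $m=0$ has worst-case transductive error within a factor $C$ of optimal on $n+1$ points, where $3200Cd\le n\le N^{1/50}$. Then its memory is at least $n\log N/(3200C)$.*

*Proof.* By Lemma 3.5, its error is at most $Cd/(n+1)<1/3200$. Apply Theorem 4.2(2). ∎

By Remark 2.3, this applies to both the deterministic learner and the Bayesian learner of Asilis et al.

### 4.3 Extracting the Training Inputs

Large mutual information does not by itself mean that any particular training input can be recovered. On a sufficiently large domain, however, recovery is possible. The decoder below knows the population from which the data was drawn, as is usual in membership inference.

**Theorem 4.4.** *For every $n$ and $w\ge200n^2$, there are a finite class of DS dimension at most 2 and a decoder with the following property. For every regularizer with $m=0$ and error at most $\epsilon\in(0,1/16]$, there is a marginal $Q$, uniform on $w$ points, such that with probability at least $2/3$ the decoder maps $(Q,x,\Psi)$ to at least $1/(32\epsilon)$ distinct points, all of which are training inputs.*

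*Proof sketch.* The decoder flags sets of points that the penalty table serves unusually well. Lemma 3.2 prevents the empty set from being flagged. Points outside the sample behave like fresh random points, so they lie in no minimal flagged set. On the other hand, accuracy forces a random region of mass $16\epsilon$ to contain a flagged set with constant probability. The full proof is in Appendix A.3. ∎

## 5 Conclusion

The unlabeled input of a local unsupervised regularizer cannot, in general, be compressed by more than a constant factor without losing the optimal rate. Nor can it be replaced by an independent sample of comparable size. On our classes, the unsupervised stage is needed to remember the particular points on which empirical risk will be measured.

Our lower bounds concern penalties on the hypotheses of $\mathcal H$, including posterior sampling. They do not cover arbitrary penalties on distributions over $\mathcal H$, or SRM over a larger class. We have not optimized the exponent $1/50$, and we do not determine the trade-off for DS dimension one or for summaries that may use the labels.

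## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 3.2

Set
$$r=a^3,\qquad |Z|=a^9,\qquad K=\binom{a^9}{a},\qquad v=K^5,$$
and let $V$ be a set of $v$ labels. Note that $a^{8a}\le K\le a^{9a}$.

A **box** is a pair $(u,A)$, where $u\in V$ and $A$ is an $a$-subset of $Z$. A **bundle** is an $r$-tuple of boxes with distinct labels and pairwise disjoint sets. The probability that $r$ independent uniform boxes fail to form a bundle is at most $\binom r2(a^{-7}+1/v)\le1/2$.

Draw $K^2v$ independent uniform bundles. We show that three events hold simultaneously with positive probability.

**Every box occurs.** A fixed box belongs to a uniform bundle with probability $r/(vK)$. So the probability that some box belongs to none of our bundles is at most $vKe^{-rK}=o(1)$.

**Few bundles share two labels.** Two independent bundles share at least two labels with probability at most $\binom r2(r/v)^2$. The expected number of such pairs is at most $K^4r^4/4$. With probability at least $3/4$, there are at most $K^4r^4$ of them.

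**Every large subfamily covers almost everything.** Fix $1\le\ell\le j\le a$, and give $\Omega=V\times\binom Zj$ the uniform measure. A box $(u,A)$ **covers** $(u',B)\in\Omega$ if $u=u'$ and $|A\cap B|\ge\ell$. A bundle covers whatever its boxes cover.

Every box covers the same measure $\mu$. By symmetry, $\mu$ is also the probability that a uniform box covers a fixed element of $\Omega$. We have $0<\mu\le1/v$. Let
$$L=\lceil1/(a\mu)\rceil\ge v/a.$$
We claim that, except with probability $2^{-v/a}$, every $L$ of our bundles leave measure at most $1/a$ uncovered.

Fix $L$ indices and reveal their bundles one at a time. Call a step *idle* if the uncovered measure $\gamma$ before it exceeds $1/a$ and the step covers less than $a^2\mu/2$ new measure.

Condition on a history with $\gamma>1/a$. For a uniform box, the new measure it covers, divided by $\mu$, lies in $[0,1]$ and has mean $\gamma$. By the Chernoff bound, the sum of $r$ independent copies of this variable falls below $a^2/2\le r\gamma/2$ with probability at most $e^{-r\gamma/8}\le e^{-a^2/8}$. Conditioning the boxes to form a bundle at most doubles this probability. The boxes of a bundle cover disjoint parts of $\Omega$, since their labels differ. Thus each step is idle with conditional probability at most $p=2e^{-a^2/8}$.

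Suppose more than $1/a$ remains uncovered at the end. Then every step that is not idle covers at least $a^2\mu/2$ new measure, so there are at most $2/(a^2\mu)\le L/2$ such steps. At least $L/2$ steps are therefore idle, which has probability at most $2^Lp^{L/2}$.

There are at most $(eK^2v/L)^L\le(eaK^2)^L$ choices of indices. The claim thus fails with probability at most
$$\big(2eaK^2\sqrt p\big)^L\le2^{-L}\le2^{-v/a},$$
where the first inequality holds for large $a$ because $K\le a^{9a}$. A union bound over the at most $a^2$ pairs $(j,\ell)$ leaves failure probability $o(1)$.

**The class.** Fix an outcome in which all three events hold. Delete both members of every pair of bundles sharing two labels. The deleted bundles use at most $2K^4r^5\le v/2$ labels. Let $V_0$ consist of the other labels of $V$.

Each surviving bundle defines a function on $Z$. It equals $u$ on $A$ for each of its boxes $(u,A)$, and elsewhere equals a new label used by no other function. Let $\mathcal G_a$ be the class of these functions. Property 1 holds because of the deletion. Property 2 holds because every box with a label in $V_0$ occurs in a surviving bundle.

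For property 3, first let $(u,B)$ be uniform in $V\times\binom Zj$. A record with agreement zero must be the first member of $\mathcal G_a$, so such records serve measure at most $1/v$.

Now fix $\ell\in[j]$, with $\mu$ and $L$ as above. A record $g$ with agreement $\ell$ is the first function whose bundle covers $(u,B)$. There are two cases.

- If $g$ is not among the first $L$ functions, then those functions leave $(u,B)$ uncovered. Such pairs have measure at most $1/a$.
- If $g$ is among the first $L$ functions and $g(z_0)=u$, then $(u,B)$ is covered by the one box of $g$ with label $g(z_0)$. Such pairs have measure at most $L\mu\le2/a$.

Summing over $\ell$, the served pairs have measure at most $3(j+1)/a$. Restricting $u$ to $V_0$ at most doubles this. Finally, a uniform tuple in $Z^j$ has a repeated entry with probability at most $1/a$, and otherwise its entries form a uniform $j$-subset. This gives the bound $7(j+1)/a$. ∎

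### A.2 Proof of Theorem 4.2(2)

Let $a=\lfloor N^{1/10}\rfloor$, $s=\lfloor d/2\rfloor$ and $\mathcal H=\mathcal H(\mathcal G_a,a,s)$. Pad the domain to size $N$ with points that every hypothesis labels $*$. The conclusions of Lemma 3.5 are unaffected. For large $N$ we have $a\ge N^{1/11}$, so $n,m\le a^{1/4}$.

Fix a regularizer with memory at most $b$, and set
$$k=s+\lfloor24b/\log a\rfloor.$$

**The random instance.** Choose independently and uniformly an $a$-subset $A\subseteq Z$, a coloring $\kappa:[a]\to[k]$, and labels $u_1,\dots,u_s\in V_0$. Let $R_t=\kappa^{-1}(t)$.

The distribution $D$ draws $(c,z)$ uniformly from $[a]\times A$. The label is $(R_t,u_t)$ if $t=\kappa(c)\le s$, and $*$ otherwise. By Lemma 3.2(2), $D$ is realizable.

Write $x=(c_0,z_0)$ and $x_i=(c_i,z_i)$. The marginal of $D$ depends only on $A$. Hence $(A,S_{\mathcal X},U,x,\omega,\Psi)$ is independent of $(\kappa,u_1,\dots,u_s)$.

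For $t\in[s]$, let $E_t$ be the event that $\kappa(c_0)=t$ and $c_0\notin\{c_1,\dots,c_n\}$. These events are disjoint, and each has probability at least $(1-n/a)/k\ge3/(4k)$. We will prove that
$$\Pr[\text{the prediction is correct}\mid E_t]\le1/3.\tag{2}$$
By symmetry, take $t=s$. Steps 1–3 are conditioned on $E_s$ unless stated otherwise.

For $j\in[k]$, let $B_j$ be the tuple of those $z_i$ with $i\in[n]$ and $\kappa(c_i)=j$. Write $B_{<j}=(B_1,\dots,B_{j-1})$, and put
$$F=(A,z_0,c_0,\dots,c_n,\kappa),\qquad\Delta=I(\Psi;B_s\mid F,B_{<s}).$$

**Step 1: The table knows little about $B_s$.** Given $F$, the tuples $B_1,\dots,B_k$ are independent. For each $j\ge s$, it follows that
$$I(\Psi;B_j\mid F,B_{<j})\ge I(\Psi;B_j\mid F,B_{<s})=\Delta.$$
For the equality, exchange the colors $s$ and $j$ on every cell except $c_0$. This preserves the conditional law and leaves $\Psi$ and $B_{<s}$ unchanged. It exchanges $B_s$ with $B_j$ because no training point has cell $c_0$.

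By the chain rule, and then the conditional independence of $\kappa$,
$$(k-s+1)\Delta\le I(\Psi;z_1,\dots,z_n\mid F)=I(\Psi;z_1,\dots,z_n\mid A,x,c_1,\dots,c_n).$$
The right side is an average of nonnegative terms over $(A,x,c_1,\dots,c_n)$, conditioned on the event $c_0\notin\{c_1,\dots,c_n\}$. That event has probability at least $1/2$, so the right side is at most twice its unconditioned value. The unconditioned value is at most $I(\Psi;S_{\mathcal X}\mid A,x)\le b$. Therefore
$$\Delta\le\frac{2b}{k-s+1}\le\frac{\log a}{12}.\tag{3}$$

**Step 2: The learner induces an order on $\mathcal G_a$.** For $h\in\mathcal H$, define
$$\phi(h)=\Psi(h)+\frac1n\big|\{i:\kappa(c_i)\ne s,\ h(x_i)\ne y_i\}\big|.$$
Whether $h(c,z)=*$ depends only on $c$. Thus $\phi$ is determined by $\Psi$, $\kappa$, the training cells, $B_{<s}$ and $u_1,\dots,u_{s-1}$.

Sort $\mathcal H$ by $\phi$, breaking ties by the enumeration. For $g\in\mathcal G_a$, let $h_g$ be the first hypothesis that has $R_s$ as a region and uses $g$ there. Declare $g\prec g'$ if $h_g$ precedes $h_{g'}$.

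Let $\operatorname{agr}(g)$ be the agreement of $g$ with $(u_s,B_s)$. Every $h$ that uses $g$ on the region $R_s$ satisfies
$$L_S(h)+\Psi(h)=\phi(h)+\frac{|B_s|-\operatorname{agr}(g)}n.$$
Suppose the prediction is correct, so that $\hat h(x)=(R_s,u_s)$. Then $\hat h$ uses some $g$ on $R_s$ with $g(z_0)=u_s$. If some $g'\prec g$ had $\operatorname{agr}(g')\ge\operatorname{agr}(g)$, the learner would prefer $h_{g'}$ to $\hat h$. So $g$ is a record, and $(u_s,B_s)$ is served by $(\prec,z_0)$.

**Step 3: Replace $B_s$ by fresh points.** Let $B'$ consist of $|B_s|$ new draws from $A$, keeping $\Psi$ and $\prec$ as they are.

Condition on $\kappa$, $\omega$, $u_1,\dots,u_{s-1}$, and the cells of $x$, $S_{\mathcal X}$ and $U$. Then $A$ and $u_s$ remain uniform and independent. The order $\prec$ depends only on $z_0$ and the $n+m$ second coordinates of $S_{\mathcal X}$ and $U$. Since $1+n+m+|B'|\le4a^{1/4}$, Lemma 3.3 shows that $(u_s,B')$ is served with probability at most $a^{-1/3}$. Averaging removes this extra conditioning.

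Let $\Gamma=(F,B_{<s},\Psi,u_1,\dots,u_s)$, which determines $\prec$, $z_0$ and $u_s$. Given $(F,B_{<s})$, the tuple $B'$ has the same law as $B_s$ and is independent of $\Psi$. The labels $u_t$ are independent of all these variables. Hence
$$\mathrm{KL}\big(\operatorname{law}(\Gamma,B_s)\,\big\|\,\operatorname{law}(\Gamma,B')\big)=\Delta.$$
By (1) and (3), the pair $(u_s,B_s)$ is served with probability at most
$$\frac{3(\Delta+1)}{\log a}\le\frac14+\frac3{\log a}\le\frac13.$$
Together with Step 2, this proves (2).

**Conclusion.** Averaged over the random instance, the probability of a mistake is at least
$$s\cdot\frac3{4k}\cdot\frac23=\frac s{2k}\ge\frac14\min\Big\{1,\frac{s\log a}{24b}\Big\}.$$
Some realizable $D$ attains this bound. Substituting $s\ge d/3$ and $\log a\ge(\log N)/11$ completes the proof. ∎

### A.3 Proof of Theorem 4.4

Set $\lambda=100(n+1)4^w$, and choose $a>14(n+1)\lambda^n$ large enough for Lemma 3.2. We use the class $\mathcal H(\mathcal G_a,a,1)$. Write $h_{R,g}$ for the hypothesis with region $R$ and function $g$.

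Choose $\alpha:[w]\to Z$ uniformly at random, and let $Q$ be uniform on the $w$ points $(c,\alpha(c))$. It suffices to prove the success probability for random $\alpha$, since some fixed $\alpha$ then does at least as well. Let $x=(c_0,z_0)$, and let $T$ be the set of training cells.

**The decoder.** For $R\subseteq[w]$ containing $c_0$, let $\prec_R$ order $\mathcal G_a$ by $\Psi(h_{R,g})$, breaking ties by the enumeration. For $B\subseteq[w]\setminus\{c_0\}$ and $|B|\le j\le n$, extend the tuple $(\alpha(c))_{c\in B}$ to length $j$ with independent uniform points of $Z$. Let $f_{R,j}(B)$ be the probability that this tuple, paired with a uniform $u\in V_0$, is served by $(\prec_R,z_0)$. These numbers are determined by $(Q,x,\Psi)$.

Call $B$ **flagged** if
$$f_{R,j}(B)\ge\tfrac12\lambda^{|B|-n}\quad\text{for some }R\text{ and }j.$$
Let $\Lambda$ be the union of the inclusion-minimal flagged sets. The decoder outputs $\{(c,\alpha(c)):c\in\Lambda\}$.

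By Lemma 3.2(3), $f_{R,j}(\varnothing)\le7(n+1)/a<\lambda^{-n}/2$. The empty set is therefore not flagged, and so $\Lambda$ meets every flagged set.

**The output contains only training inputs.** Condition on the sampled cells, the seed, and the values of $\alpha$ on $T\cup\{c_0\}$. This fixes $\Psi$, while the other values of $\alpha$ remain independent and uniform. The conditional expectation of $f_{R,j}(B)$ is thus $f_{R,j}(B\cap T)$.

There are at most $(n+1)4^w$ triples $(R,j,B)$. By Markov's inequality, with probability at least $0.99$ they all satisfy
$$f_{R,j}(B)\le\lambda f_{R,j}(B\cap T).$$
On this event, if $B$ is flagged and $B\not\subseteq T$, then the smaller set $B\cap T$ is flagged too. Every minimal flagged set is then contained in $T$, so $\Lambda\subseteq T$.

**The output is large.** Form $R$ by including each cell of $[w]$ independently with probability $16\epsilon$, and choose $u\in V_0$ uniformly. Label the support of $Q$ by $(R,u)$ on the cells of $R$, and by $*$ elsewhere. This is realizable by Lemma 3.2(2). The error guarantee gives
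$$\Pr[\text{mistake}\mid c_0\in R]\le1/16.$$

Conditioning on $c_0\in R$ does not change the joint law of $\alpha$, the sampled cells and the seed. By Markov's inequality, with probability at least $3/4$ over these variables, the conditional mistake probability over $(R,u)$ is at most $1/4$. Also, the $n+1$ sampled cells are distinct with probability at least $0.99$, since $w\ge200n^2$. Fix an outcome with both properties. This fixes $\Lambda$.

With probability at least $1/2$ over $R$, given $c_0\in R$, the prediction is correct for at least half of the labels $u$. Every $h_{R,g}$ fits all training points outside $R$. So a correct prediction implies that $\big(u,(\alpha(c))_{c\in R\cap T}\big)$ is served by $(\prec_R,z_0)$. For these $R$ we have $f_{R,|R\cap T|}(R\cap T)\ge1/2$, so $R\cap T$ is flagged and meets $\Lambda$. Since $c_0\notin\Lambda$,
$$\tfrac12\le\Pr[R\cap\Lambda\ne\varnothing\mid c_0\in R]\le16\epsilon|\Lambda|.$$
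Thus $|\Lambda|\ge1/(32\epsilon)$ and $\Lambda\subseteq T$ hold together with probability at least $3/4-0.02>2/3$. ∎
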